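# Inverting the Confusion Matrix Is Optimal for Statistical Query Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far one can improve on inverting the confusion matrix $C$ when learning a multiclass linear classifier with margin $\theta$ from noisy labels, as in the UMA algorithm of Louche and Ralaivola (2013). Let $V$ be the variance of a label corrected by $C^{-1}$. Inversion reaches risk $\varepsilon$ with sample size $O((V+\varepsilon)/(\theta^2\varepsilon^2))$. For a fixed number of classes and small margins, we prove a matching statistical query lower bound, up to one logarithm, **for every invertible matrix**. For every singular matrix, the required sample size grows at least like $\theta^{-6}$ instead of $\theta^{-2}$, up to logarithms. The bounds hold even when each pair of classes can be learned as fast as without noise. The construction also gives lower bounds against low-degree tests, with smaller exponents.

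## 1 Introduction

**Context.** This paper concerns linear classification with $Q$ classes, where a point of class $q$ is reported with label $y$ with a known probability $C_{yq}$. Without noise, the ultraconservative algorithms of Crammer and Singer (2003) make at most $2/\theta^2$ mistakes, so $O(1/(\theta^2\varepsilon))$ examples give risk $\varepsilon$.

Following Bylander (1994) and Blum et al. (1998), Louche and Ralaivola (2013) handle the noise by averaging examples label by label and multiplying the averages by $C^{-1}$. Their sample bound is quadratic in the inverse accuracy and does not show the role of $C$. They leave open whether invertibility can be weakened. The same correction is now standard (Natarajan et al., 2013; Patrini et al., 2017; van Rooyen and Williamson, 2018).

The lower bounds we know of concern particular matrices.

- For two classes and flip rate $1/3$, Diakonikolas et al. (2023) show that efficient statistical query (SQ) learners need sample size about $\theta^{-1/2}\varepsilon^{-2}$. Their upper bound is about $\theta^{-2}\varepsilon^{-2}$.
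- Without a margin, Diakonikolas et al. (2025a) prove superpolynomial SQ bounds for certain singular matrices, in which one column is a mixture of the others.
- Diakonikolas et al. (2025c) prove an SQ bound with exponent $\Omega(Q)$ for a suitably chosen noise and Gaussian inputs.

These results do not tell us whether inversion is wasteful for a given matrix. The next example suggests that it might be.

**Example 1.** Suppose that class $q$ is reported as $q+1 \bmod Q$ with a constant probability $\eta$, and correctly otherwise, with $Q\ge3$. Of any two classes, each produces a label that the other never does. Discarding their shared label, if any, leaves a noise-free problem, so no two-class argument can prove a lower bound of order $\varepsilon^{-2}$. Moreover, for $Q=4$ and $\eta\uparrow1/2$, the matrix $C^{-1}$ blows up while every column stays far from the convex hull of the others.

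**Contributions.** We show that an efficient SQ learner pays the full price of inversion for every confusion matrix, including those of Example 1, once the margin is small. The bound is tight in $C$, $\theta$ and $\varepsilon$ together. In particular, within this model:

- the rate $\theta^{-2}$ is attainable if and only if $C$ is invertible;
- the noise-free rate $1/(\theta^2\varepsilon)$ is attainable if and only if $C$ is a permutation matrix.

The main new ingredient is a family of arbitrarily many linearly separable distributions whose first and second moments lie on one line.

**Organization of the paper.** Section 2 fixes the model. Section 3 states the results and proves the lower bounds. Section 4 evaluates them on particular matrices. Appendix A proves the upper bound.

## 2 Setting and Problem

### 2.1 Noisy Labels and the Variance of Inversion

Let $\mathcal Q=\{1,\dots,Q\}$ with $Q\ge2$. The input $X$ is a unit vector of $\mathbb R^d$ with an unknown distribution, and its class is $t(X)\in\mathcal Q$. The learner sees a label $Y$ with $\mathbb P(Y=y\mid X)=C_{y\,t(X)}$. The matrix $C\in\mathbb R^{Q\times Q}$ is known and has columns $c_1,\dots,c_Q$. We take $\theta,\varepsilon\in(0,1]$.

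**Assumption 1.** Some $W^*=[w_1^*\cdots w_Q^*]$ with Frobenius norm at most $1$ satisfies $\langle w^*_{t(X)}-w^*_q,X\rangle\ge\theta$ for all $q\ne t(X)$, almost surely.

If $C$ is invertible, then $C^{-1}e_Y$ is an unbiased estimate of $e_{t(X)}$. Its largest variance is
$$V=\max_{p}\sum_{y}C_{yp}\,\|C^{-1}e_y-e_p\|^2 .$$
For singular $C$ we set $V=\infty$. Note that $V=0$ exactly when $C$ is a permutation matrix.

### 2.2 Problem: Learning from Averages

A *learner* must output, with probability at least $2/3$, a classifier $h$ with risk $R(h)=\mathbb P(h(X)\ne t(X))\le\varepsilon$, whenever Assumption 1 holds. The classifier need not be linear.

UMA uses the data only through averages. This kind of access is modelled by the oracle $\mathrm{VSTAT}(n)$ of Feldman et al. (2017a), which we take in its stronger, variance-based form. Given a function $\phi(x,y)\in[0,1]$, the oracle returns any number within
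$$\max\Big\{1/n,\ \sqrt{\operatorname{Var}\phi(X,Y)/n}\Big\}$$
of $\mathbb E\phi(X,Y)$. We call $n\ge1$ the *sample size*. An *SQ learner* chooses its queries adaptively, may compute without limit, and must succeed for all valid answers.

Constants may depend on $Q$, but not on $C$, $\theta$ or $\varepsilon$ unless we say so.

## 3 A Lower Bound for Every Confusion Matrix

### 3.1 Main Result and High Level Justification

**Proposition 1.** For every $Q$ there is $c>0$ such that the following holds for every confusion matrix. Suppose that an SQ learner in dimension $d=\lfloor\theta^{-2}\rfloor$ makes at most $T$ queries to $\mathrm{VSTAT}(n)$. Put $M=1/(\theta^2\ln(20T))$. If $\varepsilon\le c$ and $M\ge1/c$, then
$$n\ \ge\ c\,\frac{M}{\varepsilon}\left(1+\min\Big\{\frac V\varepsilon,\ \sqrt V\,M,\ M^2\Big\}\right).$$
In particular,
$$n\ge \frac{c\,(V+\varepsilon)}{\theta^2\varepsilon^2\ln(20T)}\quad\text{if } M\ge\frac{\sqrt V}{\varepsilon},
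\qquad\qquad
n\ge\frac{c}{\theta^6\varepsilon\ln^3(20T)}\quad\text{if $C$ is singular.}$$

The first of these two bounds is attained by adding up UMA's Perceptron updates over all pairs of classes and normalizing. The analysis is standard and is given in Appendix A.

**Proposition 2.** For invertible $C$ and any $d$, there is an SQ learner that makes at most $9/\theta^2$ updates and $O(d/\theta^2)$ queries to $\mathrm{VSTAT}(n)$, with $n=O((V+\varepsilon)/(\theta^2\varepsilon^2))$. There is also a one-pass polynomial-time learner that uses this many examples in total.

The idea of the lower bound is as follows. There is a class $p$ and a direction $\xi\in\mathbb R^Q$ with this property: in a population dominated by $p$, shifting the class proportions by $\varepsilon\xi$ takes about $V/\varepsilon^2$ labels to detect. We build a problem in which *every* first and second moment depends on the class only through $\xi$.

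The difficulty is that $\xi$ may involve all the classes, with arbitrary signs. Their moments must therefore be collinear while the classes remain separable. Once this is arranged, we hide the construction in dimension $\theta^{-2}$, where reading a moment of order $j$ costs an extra factor of about $\theta^{-2j}$.

### 3.2 Separable Classes with Collinear Moments

For $u\in\{\pm1\}^D$, write $u_S=\prod_{a\in S}u_a$. Moment matching is a known tool for intersections of two halfspaces (Sherstov, 2013; Diakonikolas et al., 2025b). Here we need any number of classes, on a line through the moments of the uniform distribution.

**Proposition 3.** For every $Q$ there are an integer $D$, affine functions $f_{-Q},\dots,f_Q$ on $\{\pm1\}^D$, and numbers $A(S)\in[-1,1]$ with the following property. For every integer $j\in[-Q,Q]$ and every $r\in[j-\frac14,j+\frac14]$, there is a distribution $\nu_r$ on $\{\pm1\}^D$ such that

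1. $f_j\ge f_{j'}+1$ on the support of $\nu_r$, for all $j'\ne j$;
2. $\mathbb E_{\nu_r}u_S=rA(S)$ whenever $|S|\in\{1,2\}$.

*Proof.* By taking mixtures, it suffices to treat the finitely many values $r=j\pm\frac14$. We first work in $\mathbb R^{2Q}$.

*Regions.* List the numbers $\pm\frac12,\dots,\pm(Q-\frac12)$ as $b_1,\dots,b_{2Q}$, by nonincreasing absolute value. For $j\neq0$, let $i(j)$ be the index with $b_{i(j)}=j-\frac12\operatorname{sign}j$, and put
$$Z_j=\{z\in\mathbb R^{2Q}:\ z_i>0\text{ for } i<i(j),\ \ z_{i(j)}<0\}.$$
Let $Z_0$ be the open positive orthant. Define $\lambda_i=1-r/b_i$. These numbers are nonzero.

We have $\lambda\in Z_j$. Indeed, $\lambda_i<0$ exactly when $b_i$ lies between $0$ and $r$. For $j\ne0$ the first such index is $i(j)$, and for $j=0$ there is none.

*Moments.* For a small irrational $\mu>0$, we aim at
$$\mathbb Ez_i=\mu\lambda_i,\qquad \mathbb Ez_iz_l=\mu^2\lambda_l\quad(i<l),\qquad \mathbb Ez_i^2=1+\mu^2. \tag{1}$$
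We claim that any targets $m_i,m_{il},m_{ii}$ within $\mu^3$ of (1) are attained by a distribution on the closure $\overline Z_j$.

Let $s_i=\operatorname{sign}\lambda_i$. For each $i<l$, put mass $|m_{il}|$ at the point $s_ie_i+s_is_le_l$. This point lies in $\overline Z_j$: coordinate $i$ has the sign of $\lambda_i$, and if coordinate $l$ is constrained in $Z_j$, then $s_i=1$ and coordinate $l$ has the sign of $\lambda_l$. For small $\mu$ we have $\operatorname{sign}m_{il}=s_l$, so these atoms produce all the mixed moments.

The moments still to be supplied in coordinate $i$ are $m_i'=\mu\lambda_i+O(\mu^2)$ and $m'_{ii}=1+O(\mu^2)$. Supply them with mass $(m_i')^2/m_{ii}'$ at the point $(m_{ii}'/m_i')e_i$. This point lies in $\overline Z_j$ because $m_i'$ has sign $s_i$. The total mass used is $O(\mu^2)<1$, and we put the rest at the origin. This proves the claim.

*Passing to the cube.* Let $\Phi(z)$ be the vector of monomials of degrees one and two. By the claim, (1) lies in the interior of the convex hull of $\Phi(\overline Z_j)$. It therefore lies in the interior of the convex hull of finitely many points $\Phi(z)$, and it stays there if those points move slightly.

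Let $B$ be a large perfect square and $D=2QB$. Split $u$ into $2Q$ blocks of length $B$, and set
$$z_i(u)=\mu+B^{-1/2}\sum_{a\in\text{block }i}u_a .$$
As $B\to\infty$, every point of $\overline Z_j$ is approached by points $z(u)\in Z_j$. So for one sufficiently large $B$, each of our finitely many targets (1) is attained by a distribution on such points. Define $\nu_r$ by drawing $z$ from this distribution and then drawing $u$ uniformly subject to $z(u)=z$.

From (1),
$$\mathbb E(z_i-\mu)=-\frac{\mu r}{b_i},\qquad
\mathbb E(z_i-\mu)(z_l-\mu)=\frac{\mu^2r}{b_i}\ \ (i<l),\qquad
\mathbb E(z_i-\mu)^2-1=\frac{2\mu^2r}{b_i}.$$
Dividing these by $\sqrt B$, $B$ and $B-1$ gives, respectively, $\mathbb Eu_a$, $\mathbb Eu_au_{a'}$ across blocks, and $\mathbb Eu_au_{a'}$ within a block. This proves item 2, and taking $r=1$ shows that $|A(S)|\le1$.

*Scores.* No $z_i(u)$ vanishes, since $\mu$ is irrational. Choose $\Lambda>\max|z_i(u)|/\min|z_i(u)|$, and put $f_0=0$ and $f_j=-\Lambda^{-i(j)}z_{i(j)}$ for $j\ne0$.

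On $Z_j$ with $j\ne0$, the score $f_j$ is positive. Scores with a smaller index $i(\cdot)$ are negative, and those with a larger index are smaller in absolute value. On $Z_0$, all scores except $f_0$ are negative. Rescaling gives item 1. ∎

### 3.3 Aligning the Moments with the Noise

A *design* is a joint law of a point $u\in\{\pm1\}^D$ and a class $t\in\mathcal Q$, with two properties:

- there are affine scores, one per class, such that the score of $t$ always exceeds the others by at least $1$;
- one class $p$ has probability $1-\rho$, where $0<\rho\le1/2$.

Draw $Y$ from the column $c_t$, and put
$$\omega_y=\mathbb P(Y=y),\qquad F_y(S)=\mathbb E[u_S\mathbf 1\{Y=y\}],\qquad \chi(S)=\sum_y \frac{F_y(S)^2}{\omega_y}.$$
Throughout, $0/0=0$. Since $|F_y(S)|\le\omega_y$, we always have $\chi(S)\le1$. The design has *order $k$ and strength $N$* if $\chi(S)\le1/N$ for $1\le|S|\le k$.

**Proposition 4.** For every $C$ and every $0<\rho\le1/(16Q)$, there is a design of order $2$ and strength $\max\{1,V/(8Q^3\rho^2)\}$. Its dimension $D$ and the coefficients of its scores are bounded in terms of $Q$ alone.

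*Proof.* We first find a class $p$ and a unit vector $\xi$ with
$$\sum_q\xi_q=0,\qquad \sum_y\frac{(C\xi)_y^2}{C_{yp}}\le\frac QV. \tag{2}$$
If $V=0$, the second condition is empty. If $C$ is singular, take $\xi$ in its kernel. The coordinates of $\xi$ then sum to zero, because the columns of $C$ sum to one.

Otherwise, let $p$ attain the maximum in the definition of $V$. Let $\Sigma$ be the covariance matrix of $C^{-1}e_Y$ for $Y\sim c_p$. Its trace is $V$, so it has a unit eigenvector $\xi$ with eigenvalue $\lambda\ge V/Q$. The variable $\psi_Y=\langle\xi,C^{-1}e_Y-e_p\rangle$ has mean $0$ and variance $\lambda$, and
$$\lambda\xi=\Sigma\xi=\sum_yC_{yp}\psi_y\,C^{-1}e_y .$$
Hence $(C\xi)_y=C_{yp}\psi_y/\lambda$. These entries sum to zero, and the second sum in (2) equals $1/\lambda$. This proves (2).

For $q\ne p$, put $r_q=q$ if $\xi_q\ge0$ and $r_q=-q$ otherwise. Give class $q$ the probability $\pi_q=\tau|\xi_q|/q$, where $\tau$ is chosen so that these probabilities sum to $\rho$. Since $\sum_{q\ne p}|\xi_q|\ge\|\xi\|_1/2\ge1/2$, we have $\tau\le2Q\rho$. Put $\pi_p=1-\rho$ and $r_p=\tau\xi_p/\pi_p$, so that $|r_p|\le4Q\rho\le1/4$.

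Draw the points of class $q$ from $\nu_{r_q}$. The integers nearest to the $r_q$ are distinct, so Proposition 3 provides the scores. Moreover, $\pi_qr_q=\tau\xi_q$ for every $q$. For $|S|\in\{1,2\}$ this gives
$$F_y(S)=\sum_qC_{yq}\pi_qr_qA(S)=\tau A(S)\,(C\xi)_y .$$
Since $\omega_y\ge C_{yp}/2$, we conclude from (2) that $\chi(S)\le2\tau^2Q/V\le8Q^3\rho^2/V$. ∎

### 3.4 Hiding a Design in High Dimension

We plant the design as one plants a random constraint satisfaction problem. The embedding and the use of hypercontractivity are adapted from Feldman, Perkins and Vempala (2018).

Fix an integer $m\ge1$, a number $\kappa\in(0,1]$ and a secret $v\in\{\pm1\}^{D\times m}$. An example from $P_v$ is generated as follows.

- With probability $1-\kappa$, it is a fixed basis vector $e_*$, of class $p$, with a label drawn from $c_p$.
- Otherwise, draw $(u,t,Y)$ from the design, and draw independent uniform indices $i_1,\dots,i_D\in\{1,\dots,m\}$. Put $\sigma_a=u_av_{a,i_a}$ and
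$$X=\Big(e_0+\sum_{a=1}^D\sigma_ae_{a,i_a}\Big)\Big/\sqrt{D+1}.$$

The reference law $P_0$ is the same, except that in the second case $\sigma$ is uniform, $Y\sim\omega$, and $i,\sigma,Y$ are independent.

We check the margin. Let $\langle\alpha_q,u\rangle+\beta_q$ be the score of class $q$, and let $\Gamma=1+\sum_q(\|\alpha_q\|^2+\beta_q^2)$. Give $w_q$ the entry $\alpha_{q,a}v_{a,i}$ at coordinate $(a,i)$, the entry $\beta_q$ at coordinate $0$, and the entry $\mathbf 1\{q=p\}$ at coordinate $*$. These vectors separate the classes with gap at least $1/\sqrt{D+1}$.

We may also mix $J$ such problems, with separate secrets, on disjoint coordinates apart from a shared $e_*$. Then $\|W\|^2\le Jm\Gamma+1$. After normalizing $W$, Assumption 1 holds in dimension at most $\theta^{-2}$ whenever
$$Jm\le m_\theta:=\Big\lfloor\frac{1}{(D+1)(\Gamma+1)\theta^2}\Big\rfloor. \tag{3}$$

**Theorem 1 (Bonami, 1970).** Let $G(v)=\sum_I\widehat G(I)\prod_{i\in I}v_i$, where the $v_i$ are independent uniform signs. For every real $L\ge2$, $\|G\|_L^2\le\sum_I(L-1)^{|I|}\widehat G(I)^2$.

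**Proposition 5.** Take a design of order $k$ and strength $N$. Suppose that $20\varepsilon\le\rho$ and $m_\theta\ge L:=\ln(20T)$. Every SQ learner making at most $T$ queries to $\mathrm{VSTAT}(n)$ has
$$n>\frac{\rho}{600\,\varepsilon}\min\Big\{N\,\frac{m_\theta}{L},\ \Big(\frac{m_\theta}{L}\Big)^{k+1}\Big\}.$$

*Proof.* Take $m=m_\theta$, $\kappa=20\varepsilon/\rho$, and $v$ uniform. For $S\ne\emptyset$ and $j\in\{1,\dots,m\}^S$, let $v_{S,j}=\prod_{a\in S}v_{a,j_a}$ and
$$H_{S,j}=\frac{F_Y(S)}{\omega_Y}\,\sigma_S\,\mathbf 1\{i_a=j_a\text{ for all }a\in S\},$$
with $H_{S,j}=0$ at $e_*$. Fourier inversion in $u$ gives
$$\frac{dP_v}{dP_0}=1+\sum_{S,j}v_{S,j}H_{S,j}. \tag{4}$$
Under $P_0$, the functions $H_{S,j}$ have mean zero, are orthogonal, and satisfy $\mathbb E_0H_{S,j}^2=\kappa\chi(S)m^{-|S|}$.

*One query.* Fix $\phi$ and let $G(v)=\mathbb E_v\phi-\mathbb E_0\phi$, where $\mathbb E_v$ is expectation under $P_v$. By (4), the coefficient of $v_{S,j}$ in $G$ is $\mathbb E_0[\phi H_{S,j}]$. Theorem 1 and Bessel's inequality give
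$$\|G\|_L^2\le\zeta\operatorname{Var}_0\phi,\qquad\text{where } \zeta=\kappa\max\{L/(Nm),\ (L/m)^{k+1}\}.$$
Put $\eta=e\sqrt\zeta$ and $s^2=\operatorname{Var}_0\phi$. By Markov's inequality, $|G(v)|\le\eta s$ except with probability $e^{-L}$. The same argument applies to $\phi'=(\phi-\mathbb E_0\phi)^2$, whose variance under $P_0$ is at most $s^2$. So $|\mathbb E_v\phi'-s^2|\le\eta s$ except with probability $e^{-L}$.

Suppose that the proposition fails. Then $n\le1/(30\zeta)$, so $4\eta^2\le1/n\le1$. Outside the two exceptional events, $\mathbb E_0\phi$ is a valid answer for $P_v$:

- If $s\le4\eta$, then $|G(v)|\le4\eta^2\le1/n$.
- If $s>4\eta$, then $\operatorname{Var}_v\phi=\mathbb E_v\phi'-G(v)^2\ge s^2/2$. Hence $G(v)^2\le2\eta^2\operatorname{Var}_v\phi\le\operatorname{Var}_v\phi/n$.

*The whole run.* Fix the learner's randomness and answer each query by its mean under $P_0$. This determines the queries and the output $h$, independently of $v$. All the answers are valid for $P_v$ with probability at least $1-2Te^{-L}=9/10$.

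On average over $v$, and given $X\ne e_*$, the pair $(i,\sigma)$ is uniform and independent of the class. Suppose first that $h$ predicts $p$ on at least half of these pairs. Then $P_v(t\ne p,\ h=p)$ lies in $[0,\kappa\rho]$ and has mean at least $\kappa\rho/2$. It is therefore at least $\kappa\rho/10=2\varepsilon$ with probability at least $4/9$. In the other case, the same conclusion follows from $P_v(X\neq e_*,\ t=p,\ h\ne p)$, because $1-\rho\ge\rho$.

So the learner fails with probability at least $4/9-1/10>1/3$, a contradiction. ∎

*Proof of Proposition 1.* For the designs of Proposition 4 we have $m_\theta/L=\Theta(M)$, and $m_\theta\ge L$ if $c$ is small enough. Proposition 5 gives, for every $\rho\in[20\varepsilon,1/(16Q)]$,
$$n=\Omega\Big(\frac M\varepsilon\,\min\big\{\max\{\rho,V/\rho\},\ \rho M^2\big\}\Big).$$
Taking $\rho=1/(16Q)$ gives $n=\Omega(M/\varepsilon)$.

Next, take the point of the interval nearest to $\sqrt V/M$. According as $\sqrt V/M$ lies below, inside or above the interval, $\min\{V/\rho,\rho M^2\}$ equals $V/(20\varepsilon)$, $\sqrt VM$ or $M^2/(16Q)$. Averaging the two bounds finishes the proof. ∎

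### 3.5 Learners That See the Examples

An SQ bound does not by itself restrict an algorithm that inspects individual examples, such as a spectral method. The usual evidence against such algorithms is the failure of low-degree tests (Hopkins, 2018). We use the samplewise degree of Brennan et al. (2021): a statistic has *degree $K$* if it is a sum of functions that each depend on at most $K$ examples.

**Proposition 6.** Take a design of order $k$ and strength $N$, and an integer $1\le m\le\min\{N^{2/k},m_\theta\}$. With $\kappa=1$, consider testing $n'$ examples from $P_0$ (the null) against $n'$ examples from $P_v$ for a uniform $v$ (the alternative).

1. For $2\le K\le m$, every statistic $\Psi$ of degree $K$ satisfies
$$(\mathbb E_{\rm alt}\Psi-\mathbb E_0\Psi)^2\le(e^{n'\zeta}-1)\operatorname{Var}_0\Psi,\qquad\text{where }\zeta=2^D(K/m)^{(k+1)/2}.$$
2. Suppose that the columns of $C$ are at pairwise $\ell_1$ distance at least $g>0$, and that $\rho\ge A_0\varepsilon$ for a large constant $A_0=A_0(Q,g)$. One run of a learner that uses $n$ examples gives a test with $n'=O_g(n\varepsilon\theta^2m/\rho+\rho^{-2})$. The test accepts with probability at least $0.6$ under the alternative and at most $0.01$ under the null.

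*Proof.* (1) Write (4) as $1+G_v$. The likelihood ratio of the sample is the sum, over subsets $I$ of the examples, of the average over $v$ of $\prod_{i\in I}G_v(X_i,Y_i)$. These terms are mutually orthogonal under the null, and those with $|I|>K$ are orthogonal to $\Psi$. By Cauchy–Schwarz, it suffices to bound
$$\sum_{l=1}^K\binom{n'}{l}\,\mathbb E_{v,v'}\big(\mathbb E_0G_vG_{v'}\big)^l,$$
where $v$ and $v'$ are independent secrets.

We have $\mathbb E_0G_vG_{v'}=\sum_{S\ne\emptyset}\chi(S)\prod_{a\in S}(\langle v_a,v'_a\rangle/m)$. The factors are independent, and by Theorem 1 each has $L^K$ norm at most $\sqrt{K/m}$. Since $1/N\le m^{-k/2}$, every summand has $L^K$ norm at most $(K/m)^{(k+1)/2}$. The displayed sum is therefore at most $\sum_{l\ge1}(n'\zeta)^l/l!$.

(2) Let $J=\lfloor m_\theta/m\rfloor$ and $\kappa'=A_0\varepsilon/\rho$. Run the learner on a mixture of $J$ copies as in (3), each of mass $\kappa'/J$, with the remaining mass on $e_*$. Feed one uniformly chosen copy with the test examples, and simulate the others with fresh secrets. Reject if more than $100n\kappa'/J$ test examples are needed. This has probability at most $0.01$.

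Under the alternative, and ignoring this cutoff, the index of the chosen copy is independent of the secrets and of the output $h$. When the learner succeeds, its average risk over the copies is at most $\rho/A_0$. Its risk on the chosen copy then exceeds $100\rho/A_0$ with probability at most $0.01$.

Choose $q\ne p$ of probability at least $\rho/Q$ in the design. For a fresh test example, consider
$$\sum_y\big|\mathbb P(h=p,Y=y)\,\mathbb P(h=q)-\mathbb P(h=q,Y=y)\,\mathbb P(h=p)\big|.$$
Under the null this quantity is zero. Under the alternative it is at least $g\rho/(2Q)$ if $h=t$. For large $A_0$, it is still at least $g\rho/(4Q)$ if $h$ has risk at most $100\rho/A_0$. A further $O_g(\rho^{-2})$ examples tell these cases apart with error probability $0.01$. ∎

To read this result, suppose that $\rho^{-2}=O(m^{k/2})$, fix $\gamma\in(0,1/2)$, and put
$$n_{\rm low}=\frac{\rho\,m^{(k-1)/2}}{\theta^2\varepsilon}.$$
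A learner with $m^{-\gamma}n_{\rm low}$ examples would solve the testing problem with $n'=O(m^{(k+1)/2-\gamma})$. At that sample size, the bound of item 1 tends to zero as $m\to\infty$, for all degrees up to $m^{\gamma/(k+1)}$.

Now apply Proposition 4 with $\rho=1/(16Q)$, for large $V$. For every matrix with well-separated columns, we obtain
$$n_{\rm low}\asymp\frac{\min\{\sqrt V,\ 1/\theta\}}{\theta^2\varepsilon}.$$

### 3.6 Allowing Larger Margins

The tight bound of Proposition 1 requires $M\ge\sqrt V/\varepsilon$. This requirement can be relaxed when many directions are hard to detect. The construction below is in the spirit of the bounds of Tiegel (2024) for intersections of many halfspaces, and it uses the tensor trick of Sarkaria (1992). In this subsection, constants also depend on $k$.

**Theorem 2 (Bárány, 1982).** Suppose that at least $r+1$ subsets of $\mathbb R^r$ each contain $0$ in their convex hull. Then one can choose a point from each subset so that $0$ lies in the convex hull of the chosen points.

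**Proposition 7.** Let $p$ be a class, and let $\mathcal V\subseteq\mathbb R^Q$ be a subspace of codimension at most $\ell$ on which $\sum_y(C\delta)_y^2/C_{yp}\le s^2\|\delta\|_1^2$. Let $D=(k+1)\lceil\log_2Q\rceil$, and suppose that $\ell D^k\le Q-2$. Then for every $0<\rho\le1/2$ there is a design of order $k$ and strength $1/(2s^2\rho^2)$.

*Proof.* Split the $D$ coordinates into groups of size $k+1$. Fixing the parity of every group partitions the cube into at least $Q$ cells. On each cell, $u_S$ has mean zero for $1\le|S|\le k$. Give each class $q$ its own cell $U_q$.

Let $\Pi:\mathbb R^Q\to\mathbb R^\ell$ be linear with kernel $\mathcal V$. For $q\ne p$, the set
$$\{\Pi e_q\otimes(u_S)_{1\le|S|\le k}:\ u\in U_q\}$$
contains $0$ in its convex hull. These sets lie in a space of dimension at most $\ell D^k$. Theorem 2 gives points $u^q\in U_q$ and convex weights $(a_q)_{q\ne p}$ such that
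$$\delta^S:=\sum_{q\ne p}a_qu^q_Se_q\in\mathcal V\qquad\text{for all }1\le|S|\le k.$$

Let class $p$ be uniform on $U_p$, and put class $q\ne p$ at $u^q$ with probability $\rho a_q$. Use the score $0$ for $p$ and the score $\langle u^q,u\rangle-D+1$ for $q$. These scores have gap at least $1$. For $1\le|S|\le k$ we have $F_y(S)=\rho(C\delta^S)_y$ and $\|\delta^S\|_1=1$. Since $\omega_y\ge C_{yp}/2$, it follows that $\chi(S)\le2s^2\rho^2$. ∎

Take $\rho=\Theta(\varepsilon)$. Proposition 5 gives
$$n=\Omega\big(M/(s\varepsilon)^2\big)\qquad\text{as soon as } M\gtrsim\max\{1,(s\varepsilon)^{-2/k}\}.$$
For separated columns, bounded $s$ and $\theta\lesssim(s\varepsilon)^{2/k}$, Proposition 6 gives $n_{\rm low}\asymp\theta^{-2}(s\varepsilon)^{-2+2/k}$.

## 4 Particular Matrices

### 4.1 Comparison with Unrestricted Learners

The bounds above do not come from a lack of information. Suppose that the columns of $C$ are at pairwise $\ell_1$ distance at least $g$. The Frobenius unit ball has a $(\theta/2)$-net with at most $(5/\theta)^{dQ}$ points, and one of them classifies perfectly. By the Bhattacharyya bound, a classifier with risk above $\varepsilon$ has likelihood at least as large as that one with probability at most $(1-\varepsilon g^2/8)^n$.

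So, for $d\le\theta^{-2}$, maximum likelihood over the net needs only $\tilde O(1/(g^2\theta^2\varepsilon))$ examples. Table 1 compares this with Propositions 1 and 2.

| Confusion matrix | $V$ | Examples that suffice | Efficient SQ sample size |
|---|---|---|---|
| Permutation | $0$ | $1/(\theta^2\varepsilon)$ | $1/(\theta^2\varepsilon)$ |
| Any matrix with largest flip rate $\eta\le1/4$ | $\Theta(\eta)$ | $1/(\theta^2\varepsilon)$ | $(\eta+\varepsilon)/(\theta^2\varepsilon^2)$ |
| Example 1, $Q=4$, $\eta=\frac12-\delta$, $0<\delta\le\frac14$ | $\Theta(\delta^{-2})$ | $1/(\theta^2\varepsilon)$ | $1/(\delta^2\theta^2\varepsilon^2)$ |
| Any fixed singular matrix with distinct columns | $\infty$ | $1/(\theta^2\varepsilon)$ | at least $1/(\theta^6\varepsilon)$ |

*Table 1: rates for fixed $Q$ and small $\theta$, without logarithmic factors.*

For the second row, write $C^{-1}e_y-e_p=C^{-1}(e_y-c_p)$ and use $\|x\|_1\le\|C^{-1}x\|_1\le2\|x\|_1$.

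For the third row, $V=\eta(1-\eta)\|C^{-1}(e_1-e_2)\|^2$. The matrix is circulant. Its eigenvalue on $(1,-1,1,-1)$ is $2\delta$, and its other eigenvalues have modulus at least $1/\sqrt2$. This matrix is strictly diagonally dominant, so diagonal dominance alone does not bound the cost.

### 4.2 Columns with Few Zeros

If $c_p$ has $\ell$ zero entries, let $\mathcal V$ consist of the vectors $\delta$ for which $C\delta$ vanishes at those entries. We may take $s^{-2}$ to be the smallest positive entry of $c_p$. Two cases stand out.

- If $\ell=0$, every $k$ is allowed in Proposition 7. For binary noise with flip rate $1/3$, this raises the exponent of $1/\theta$ from the $1/2$ of Diakonikolas et al. (2023) to the optimal $2$, whenever $1/\varepsilon$ is polynomial in $1/\theta$.
- If each label is uniform among the wrong classes, then $\ell=1$, and $k$ can grow with $Q$. Every two-class subproblem has the noise-free rate, as in Example 1. Yet the exponent of $1/\varepsilon$ in $n_{\rm low}$ tends to $2$.

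## 5 Conclusion

For a fixed number of classes and small margins, the variance of the corrected label determines the SQ sample size under every invertible confusion matrix. In this model, the correction used by UMA cannot be improved by more than a logarithmic factor. No condition weaker than invertibility preserves its dependence on the margin.

Three gaps remain. We have not tracked the dependence on $Q$. For general matrices, the SQ bound is tight only when $M\ge\sqrt V/\varepsilon$. For learners that see the examples, we have low-degree evidence rather than an unconditional bound, and for general matrices it gives the factor $\sqrt V/\varepsilon$ rather than $V/\varepsilon^2$.

## Appendix A. The Matching Upper Bound

*Proof of Proposition 2.* Let $f_W(x)=\arg\max_q\langle w_q,x\rangle$, with ties broken by a fixed rule. Put $b_{py}=C^{-1}e_y-e_p$. For fixed $W$, let $R=R(f_W)$ and
$$G=\mathbb E\big[X\,b_{f_W(X)Y}^\top\big]=\mathbb E\big[X(e_{t(X)}-e_{f_W(X)})^\top\big].$$
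Assumption 1 and the definitions of $f_W$ and $V$ give
$$\langle W^*,G\rangle\ge\theta R,\qquad\langle W,G\rangle\le0,\qquad\|G\|\le\sqrt2R,\qquad\mathbb E\|b_{f_W(X)Y}\|^2\le V+2R. \tag{5}$$

**Learning from examples.** Start at $W=0$, and add $x\,b_{f_W(x)y}^\top$ for each example $(x,y)$. Let $E$ be the expected sum of the risks of the first $n$ iterates. By (5), the final $W$ satisfies
$$\theta E\le\mathbb E\langle W^*,W\rangle\le(\mathbb E\|W\|^2)^{1/2}\le\sqrt{Vn+2E}.$$
Hence $E\le2/\theta^2+\sqrt{Vn}/\theta$. For $n$ of the stated order, a uniformly chosen iterate has expected risk at most $\varepsilon/3$. Markov's inequality finishes this case.

**Learning from queries.** Let $\omega_{py}$ be the probability of the event $\{f_W(X)=p,\ Y=y\}$, and let $\gamma_{py}=\mathbb E[X\mathbf 1\{f_W(X)=p,\ Y=y\}]$. Then
$$G=\sum_{p,y}\gamma_{py}b_{py}^\top,\qquad R=-\sum_{p,y}\omega_{py}(b_{py})_p .$$

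Following Feldman et al. (2017b), we use Kashin's representation (Lyubarskii and Vershynin, 2010). There are an absolute constant $K_0$ and a matrix $U\in\mathbb R^{d\times2d}$ with orthonormal rows such that every unit vector $x$ equals $Ua(x)$, with $\|a(x)\|_\infty\le K_0/\sqrt d$. Query the indicator of each event above. Also query its products with the rescaled positive and negative parts of each coordinate of $a(X)$. This estimates $\omega_{py}$ and $\gamma_{py}$ with error $O(\sqrt{\omega_{py}/n}+1/n)$.

We also need a bound on $\|b_{py}\|$. We have $1=(CC^{-1})_{yy}\le\|C^{-1}e_y\|\sum_qC_{yq}$, and $C_{yq}\|C^{-1}e_y\|^2\le V+1$ for every $q$. Together these give $\|C^{-1}e_y\|\le Q(V+1)$.

By Cauchy–Schwarz and (5), the resulting estimates $\widehat G$ and $\widehat R$ have error
$$O\Big(Q\sqrt{(V+2R)/n}+Q^3(V+1)/n\Big).$$
For $n$ of the stated order, this is at most $\theta\max\{R,\varepsilon\}/16$.

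Start at $W=0$, and stop as soon as $\widehat R\le3\varepsilon/4$. In that case $R\le\varepsilon$. Otherwise $R>\varepsilon/2$, so both errors are at most $\theta R/8$, and $\alpha=R/\widehat R$ lies in $[8/9,8/7]$. We then add $\widehat G/\widehat R$ to $W$.

Each update increases $\langle W^*,W\rangle$ by at least $7\alpha\theta/8$. Adding $G/\widehat R$ increases $\|W\|^2$ by at most $4$, and the estimation error increases $\|W\|$ by at most $\alpha\theta/8$. By induction, after $J$ updates,
$$\frac{7\theta}8\sum_{i\le J}\alpha_i\le\|W\|\le2\sqrt J+\frac\theta8\sum_{i\le J}\alpha_i .$$
Since every $\alpha_i\ge8/9$, this gives $J\le9/\theta^2$. Each round uses $O(Q^2d)$ queries. ∎
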